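# Debugging by Machine Coaching: A Square-Root Law under One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine coaching was proposed with the expectation that a human can debug machine-learned knowledge more easily than program it. We determine when this holds in the worst case. A machine and an error-free coach hold prioritized rule bases of size at most $t$ and depth at most $h$, which differ in at most $d$ rules or priorities. The coach judges decisions for free, and the coach's *load* counts the symbols exchanged in questions about individual reasoning steps. For rules of bounded length, we give a polynomial-time machine with expected load $O(\min\{t,\,dh,\,d\sqrt t\})$. It works under the grounded semantics with arbitrary priorities and cycles. If one-way functions secure against circuits exist, then for every $\gamma>0$ and all $d,h\ge t^\gamma$, no polynomial-time machine improves on this by more than a factor $O(t^\gamma)$. This holds even if the machine outputs a hypothesis of any form and poses hypothetical situations, paying for each assumption. For deep knowledge, the worst-case advantage of debugging over programming thus ends at about $\sqrt t$ errors.

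## 1 Counting the Cost of Coaching

A person who wants a machine to take over part of their work can program it, or can annotate examples for it. Programming requires them to articulate everything they know. Annotation requires little articulation, but can leave the machine with an intractable learning problem [Valiant, 1984; Goldreich et al., 1986]. Michael [2019] proposed *machine coaching* as a middle course. Both parties reason with prioritized rules, and the human corrects the machine's arguments as mistakes arise.

The case for coaching rests on the human effort that it saves. Michael conjectures that machine-learned knowledge will be mostly usable, so that learning first and coaching afterwards is better than using either alone. He also leaves open how to define and compute the cognitive load of coaching, relative to programming and annotation. His formal learner starts from an empty knowledge base and submits whole explanations for review, so it addresses neither matter. Later work evaluates coaching empirically, with algorithmic coaches [Markos et al., 2022].

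This paper gives a worst-case answer to both. We count the pieces of their own reasoning that a coach must attend to. On this scale annotation is free, and programming a knowledge base of size $t$ costs $t$. One might hope that repairing $d$ errors costs about $d\log t$. For rules of bounded length and reasoning of depth $h$, the cost for an efficient machine is instead

$$\min\{\,t,\ \ dh,\ \ d\sqrt t\,\}.$$

The upper bound (Theorem 4.3) is unconditional. The lower bound (Theorem 5.1) assumes one-way functions, requires $d,h\ge t^\gamma$, and loses a factor $t^\gamma$, for any fixed $\gamma>0$. It makes no use of an unhelpful coach, since it bounds the introspection needed by any efficient strategy that the coach and the machine might adopt together.

## 2 Debugging via Dialogue

Consider a home assistant that has learned the following rules:

> $r_1$: **if** trip on calendar **then** away
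> $r_2$: **if** no visit on calendar **then not** guests
> $r_3$: **if** away **and not** guests **then** house empty
> $r_4$: **if** house empty **then** heating off

When its user objects to a decision, the assistant need not present all its reasoning. It can trace the disagreement backwards:

> **User:** The heating should not be off.
> **Assistant:** Do you consider the house empty?
> **User:** No.
> **Assistant:** Do you agree that there are no guests?
> **User:** No.
> **Assistant:** No visit is on the calendar. Do you accept $r_2$?
> **User:** Yes, but if the spare key was used, then there are guests.

Each exchange concerns one literal or one rule, and the dialogue ends at a difference between the two knowledge bases. Its length, however, can be as large as the depth of the reasoning.

Our machine shortens long dialogues by polling the user on about $\sqrt t$ random literals, and resuming from the most basic disagreement that the poll uncovers. For this to work, disagreements need a ranking in which each one leads to a lower one. Cycles and counterarguments rule out a ranking fixed in advance. We build one from the order in which one party accepts conclusions and the order in which the other party constructs objections.

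The harder task is to show that a machine cannot do much better. It knows almost all of the user's rules, can simulate the effect of any suspected error, and can ask what the user would conclude under other assumptions.

Our hard knowledge base is a network of roughly $\sqrt t$ layers and $\sqrt t$ lanes. A few erroneous facts launch a signal along a pseudorandom route. Whoever finds the signal can predict where it goes, but not where it came from, and signals planted by the machine are discarded. Tracing the route backwards and searching a layer then take about equally long. Many groups of errors share the network, and each must be found separately.

## 3 Debugging as Query Learning

Locating faults by questioning an expert is the subject of algorithmic debugging [Shapiro, 1983], sequential diagnosis [de Kleer and Williams, 1987], and interactive knowledge base debugging [Shchekotykhin, 2015; Rodler, 2016].

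With bounded branching, logarithmically many questions suffice for a tree-shaped derivation [Shapiro, 1983]. They also suffice in a directed acyclic graph with a single fault that affects all its descendants [Courtiel et al., 2023]. In debate they suffice for any circuit, because a second, fully informed party points to the error [Brown-Cohen et al., 2026]. Work on theory revision seeks query bounds polynomial in $d$ and in the logarithm of the vocabulary size, and obtains them for restricted Horn theories [Goldsmith and Sloan, 2005]. Our lower bound excludes such guarantees for efficient machines on general argumentation knowledge bases.

The square root comes from local search. Sampling before descending is due to Aldous [1983], and hidden random paths underlie his lower bounds and those of Aaronson [2006]. The closest result for derivations is an unconditional $\Omega(\sqrt t)$ bound for finding a violated clause of a pebbling formula [Göös and Pitassi, 2014]. In those results the oracle's answers need not come from a small edit of a known theory. Here they do, and we shall see that this removes any information-theoretic obstacle. Our bound must also hold for a machine that only wants to decide correctly, and never locates a fault.

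We borrow three ideas from cryptography. Routes come from a forward-secure generator [Bellare and Yee, 2003]. Hiding a signal among idle wires appears in the private circuits of Ishai et al. [2003]. Neutralizing queries by a validity check goes back to Angluin and Kharitonov [1995]. Our hypothetical questions resemble the value injections of Angluin et al. [2009], except that intermediate values can also be observed. We know of no earlier tight bound on efficient debugging in terms of both the size of a theory and its number of errors.

## 4 Towards a Theory of Cognitive Load

We use the syntax and semantics of Michael [2019]. A *literal* $\lambda$ is an atom or its negation, with complement $\bar\lambda$. A *context* $x$ is a finite set of literals with no complementary pair. A *rule* has a finite, possibly empty, set of literals as its *body*, and a literal as its *head*. Rules with complementary heads are *rivals*. A *knowledge base* $\kappa=\langle\varrho,\succ\rangle$ is a finite set of rules with an asymmetric priority relation on rivals. The relation need not be transitive or acyclic.

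An *argument* for $\tau$ is a minimal pair, consisting of a subset of $x$ and a subset of $\varrho$, from which $\tau$ follows by modus ponens. By minimality its rules have distinct heads and can be fired in sequence. The last rule, if there is one, has head $\tau$ and is the *crown*. An argument for $\tau$ *attacks* another on a rule $r$ with head $\bar\tau$ if $\tau\in x$, or if the attacker's crown $r'$ satisfies $r\not\succ r'$. A set of arguments *defends* an argument if it attacks all its attackers. The *grounded model* $\sigma_\kappa(x)$ is the least set that contains every argument it defends [Dung, 1995].

To speak of reasoning steps, we use a variant of the marking procedure in Theorem 4.2 of Michael [2019]. Fix $x$. For a set $S$ of literals, let $L(S)$ be the closure of $x$ under those rules whose heads have no complement in $S$. It shrinks as $S$ grows. The *height* of a literal in $L(S)$ is the round of forward chaining in which it first appears.

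A rule $r$ with head $\tau$ is *ready* at $S$ if its body lies in $S$, $\bar\tau\notin x$, and $r\succ r'$ for every rival $r'$ whose body lies in $L(S\cup\{\tau\})$.

Fix an ordering of the atoms, and order rules by their head atoms, breaking ties in a fixed way. The *trace* starts from $S_0=x$. At step $i$ it takes the first rule $r_i$ that is ready at $S_{i-1}$ and has head $\tau_i\notin S_{i-1}$, and sets $S_i=S_{i-1}\cup\{\tau_i\}$. It stops, at a set $C$, when no such rule exists. It is computable in polynomial time.

**Lemma 4.1** *$C$ is the set of conclusions of the arguments in $\sigma_\kappa(x)$.*

**Proof:** Call an argument *defeated* if $\sigma_\kappa(x)$ attacks it. We show by induction on $i$ that:

(a) every literal of $S_i$ has an argument in $\sigma_\kappa(x)$;
(b) every argument that attacks another on one of $r_1,\dots,r_i$ is defeated;
(c) every argument with a rule whose head has its complement in $S_i$ is defeated.

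The case $i=0$ holds because each literal of $x$ has an argument without rules, which cannot be attacked.

For $i>0$, let $\beta$ be an undefeated argument for $\bar\tau_i$. Since $\bar\tau_i\notin x$, it has a crown $r'$. By (c) and minimality, its other rules have heads with no complement in $S_i$. So the body of $r'$ lies in $L(S_i)$, and readiness gives $r_i\succ r'$. Thus $\beta$ does not attack on $r_i$, which proves (b).

The rules $r_1,\dots,r_i$ contain an argument $\alpha$ for $\tau_i$ with crown $r_i$. It is defended by (b), which proves (a). An undefeated argument with a rule for $\bar\tau_i$ would contain an undefeated $\beta$ as above. By asymmetry $\alpha$ would attack it on $r'$, a contradiction. This proves (c).

Conversely, let $\sigma^0=\emptyset$, and let $\sigma^{e+1}$ be the set of arguments defended by $\sigma^e$. These sets increase to $\sigma_\kappa(x)$. Suppose that all conclusions of $\sigma^e$ lie in $C$, but the conclusion of some $\alpha\in\sigma^{e+1}$ does not.

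Let $r$ be the first rule of $\alpha$ whose head $\tau$ is outside $C$. Its body lies in $C$, and $\bar\tau\notin x$ because $\alpha$ is defended. As $r$ is not ready at $C$, it has a rival $r'$ with $r\not\succ r'$ and body in $L(C\cup\{\tau\})$. This gives an argument $\beta$ with crown $r'$ that attacks $\alpha$, and in which no head has its complement in $C$. Then $\sigma^e$ does not attack $\beta$, a contradiction. □

We now describe the interaction. Some atoms are *sensors* and some are *actions*. A context is *natural* if it mentions only sensors. The *decision* of $\kappa$ in $x$ is the set of action literals in $C$.

The coach holds $\kappa$. The machine may propose a decision for any natural context and receive a *verdict*. This is either approval or a *correction*, which names the first action literal on which the proposal is wrong. The machine may also choose any context and ask the following *questions* about the coach's knowledge and trace.

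- **Status of $\lambda$.** Is $\lambda\in C$, and at which step was it added? Is $\lambda\notin L(C)$, and if so, what is the least $i$ with $\lambda\notin L(S_i)$, and what is $\tau_i$ (if $i>0$)?
- **Reason for $\lambda$.** Which rule added $\lambda$ to $C$?
- **Arguability of $\lambda$, granting a set $T$ of at most one literal.** Is $\lambda\in L(C\cup T)$, and at what height? On request, the coach names the first rule that adds it at that height.
- **Recognition of $r$.** Is $r\in\varrho$? On request, the coach names the first rival $r'$, if any, with $r\not\succ r'$ and body in $L(C\cup\{\tau\})$, where $\tau$ is the head of $r$.
- **Priority.** Does $r\succ r'$ hold?
- **Recall.** What are the rules whose heads are on a given atom, and their priorities?
- **Dictation.** What is $\kappa$?

Dictation is programming, and verdicts are annotation. A non-sensor literal in a context is an assumption that the coach is asked to entertain.

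The *size* $|\kappa|$ counts literal occurrences and priority pairs. The *distance* between two knowledge bases counts the rules and priority pairs that belong to exactly one of them. A pair $(\kappa_0,\kappa)$ is a *$(t,d,h,w)$-instance* if both have size at most $t$, their distance is at most $d$, all bodies have at most $w$ literals, and the *depth* is at most $h$. Depth is the length of the longest walk in the graph that joins each body atom to the head atom, over the rules of both. We take $w,h\ge1$, and $h=\infty$ permits cycles.

**Definition 4.1** *The* load *of a question is the number of literals, numbers, and priority pairs in the question and its answer, plus the number of non-sensor literals in its context. Verdicts carry no load.*

*A machine is an* efficient conformant learner *if the following holds for every instance, every distribution $\mathcal D$ over natural contexts, and all $\varepsilon,\delta\in(0,1)$. Given $\kappa_0$, the sensors and actions, $\varepsilon$, $\delta$, and samples from $\mathcal D$, it outputs a hypothesis that, except with probability $\delta$, gives the decision of $\kappa$ on all but an $\varepsilon$ fraction of $\mathcal D$. The machine and its hypothesis run in time polynomial in $t$, $1/\varepsilon$, $1/\delta$, and the number of sensors and actions.*

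This is conformant learning in the sense of Michael [2019], with approval attached to decisions and with a price on questions.

Without the time limit, questions are unnecessary. Suppose that the machine knows $d$, $w$, and a set of $N$ atoms containing those of $\kappa$. There are $N^{O(dw)}$ candidates for $\kappa$. Let the machine propose the action literals supported by a majority of the surviving candidates, as in the halving algorithm [Littlestone, 1988]. Each correction eliminates at least half of them, so there are $O(dw\log N)$ corrections and no load.

For an efficient machine, we need a ranking of disagreements. After a correction in context $x$, one party, the *believer*, accepts a literal that the other, the *doubter*, does not. Either may be the coach. For the rest of this section, $S_i$, $\tau_i$, $r_i$, and $L_i=L(S_i)$ refer to the believer. The sets

$$C,\qquad M_0=L(C),\qquad M_i=L(C\cup\{\tau_i\})\quad(i\ge1)$$

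are computed in the doubter's knowledge base. There are two kinds of *dispute*.

- A literal $\tau_i\notin C$ is a *disputed claim*. Its rank is $(i,\infty)$.
- Suppose that $\lambda\notin L_i$ for some $i$, and take the least such $i$. If $\lambda\in M_i$, then $\lambda$ is a *disputed objection*. Its rank is $(i,g)$, where $g$ is its height in $M_i$.

Ranks are ordered lexicographically. The corrected literal is a disputed claim. Status and arguability questions determine, with load $O(1)$, whether a literal is a dispute of a given kind and what its rank is. A *discrepancy* is a rule held by exactly one party, or a priority between shared rules held by exactly one party.

**Lemma 4.2** *From any dispute, the machine can obtain a discrepancy or a dispute of smaller rank. It examines at most two rules, with heads on the disputed atom, and the load is linear in their lengths. Unless a discrepancy is found, both parties hold these rules.*

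**Proof:** We use one observation twice.

(∗) *Let $\mu\in M_i\setminus L_i$, and let $j\le i$ be least with $\mu\notin L_j$. Then either $\mu$ is a disputed objection with rank $(j,\cdot)$, or $1\le j<i$ and $\tau_j$ is a disputed claim.*

The first alternative holds if $\mu\in M_j$. Otherwise $j<i$, and $\mu\in M_i\subseteq M_0$ shows that $M_j\ne M_0$. Hence $j\ge1$ and $\tau_j\notin C$.

Consider a disputed claim $\tau_i$. If the doubter lacks $r_i$, we have a discrepancy. If some body literal of $r_i$ is outside $C$, then it is outside $x$. It therefore equals some $\tau_j$ with $j<i$, and is a lower dispute.

Otherwise, since $r_i$ is not ready at $C$ for the doubter, the doubter has a rival $r'$ with body in $M_i$ and $r_i\not\succ r'$. If the believer lacks $r'$, or holds $r_i\succ r'$, we have a discrepancy. If not, the readiness of $r_i$ for the believer gives a body literal $\mu$ of $r'$ outside $L_i$. Then (∗) gives a dispute of rank below $(i,\infty)$.

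Consider next a disputed objection $\lambda$ of rank $(i,g)$. Since $\lambda\notin L_i$, it is not in $x$. So it enters $M_i$ by a rule $r$ of the doubter whose body literals have heights below $g$. Moreover $\bar\lambda\notin C$, and $\bar\lambda\neq\tau_i$ if $i\ge1$.

If the believer lacks $r$, we have a discrepancy. Otherwise $\lambda\notin L_i$ leaves two cases. If $\bar\lambda\in S_i$, then $\bar\lambda=\tau_j$ for some $1\le j<i$, and this is a lower disputed claim. If some body literal $\mu$ of $r$ is outside $L_i$, then (∗) applies. The resulting rank is lower, because either $j<i$, or $j=i$ and $\mu$ has height below $g$.

Each case takes a constant number of questions that mention the examined rules, and a constant number of questions of load $O(1)$ for each of their literals. □

**Theorem 4.3** *There is a randomized efficient conformant learner whose expected load on every $(t,d,h,w)$-instance is*

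$$O\big(\min\{\,t,\ \ dwh,\ \ d(\sqrt t+w)\,\}\big).$$

*It receives at most $d$ corrections, asks questions only about contexts in which it was corrected, and outputs a knowledge base.*

**Proof:** The machine keeps a knowledge base $\kappa'$, initially $\kappa_0$, and proposes its decisions on sampled contexts. After each correction it holds a session that finds a discrepancy.

It then adopts the coach's version. When deleting a rule it also deletes that rule's priorities, and when adding a priority it deletes the reverse one. Each such change agrees with $\kappa$, so the distance decreases. Hence there are at most $d$ sessions, and $|\kappa'|\le2t$ throughout.

*Sessions.* A *candidate* is a literal on an atom of $\kappa'$, together with one of the two kinds of dispute. Its *weight* is one plus the largest body length among the rules of $\kappa'$ with head on that atom, or one if there are none. The total weight is $\Omega=O(t)$. By Lemma 4.2, every step of a descent has load $O(w)$. Every step but the last starts at a candidate, and has load at most a constant times its weight.

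The machine applies Lemma 4.2 repeatedly, starting from the corrected literal. If the session's load exceeds $\sqrt\Omega$ before it finishes, the machine takes one poll. It draws $s=\lceil\sqrt\Omega\,\rceil$ candidates independently, in proportion to their weights, and tests them. It moves to the lowest among the current dispute and the sampled disputes, and descends from there to a discrepancy.

Let $U$ be the total weight of the candidates that are disputes of rank strictly below all sampled disputes. Lay out the candidates as intervals of $[0,\Omega]$, with disputes first and in order of rank. The poll picks $s$ uniform points, and $U$ is at most the smallest of them. Thus

$$\mathbb E[U]\le\frac{\Omega}{s+1}\le\sqrt\Omega .$$

After the poll, all steps except the first and the last start at distinct candidates counted in $U$. The session therefore has expected load $O(\sqrt\Omega+w)=O(\sqrt t+w)$.

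*Depth.* In the second alternative of (∗) we have $\mu\in L_{j-1}\setminus L_j$, so the atom of $\tau_j$ is that of $\mu$ or one of its ancestors. Consequently every step moves to a proper ancestor, except for a step from an objection to a claim on the same atom. A descent thus has at most $2h+2$ steps and load $O(wh)$. If a poll occurs, then $\sqrt\Omega=O(wh)$. Either way, the session has expected load $O(wh)$.

*Dictation.* As soon as the total load exceeds $|\kappa_0|$, the machine asks for dictation and adopts $\kappa$. This caps the load at $O(t)$. It preserves the other two bounds, since $|\kappa|\le|\kappa_0|+d(w+1)$.

*Stopping.* Following Angluin [1988], the machine stops when its $j$-th knowledge base is approved on $\lceil\varepsilon^{-1}\ln(2j^2/\delta)\rceil$ consecutive samples. A knowledge base with error above $\varepsilon$ is returned with probability at most $\sum_j\delta/(2j^2)<\delta$. □

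## 5 The Limits of Efficient Coaching

We now show that Theorem 4.3 is essentially optimal for rules of bounded length.

**Theorem 5.1** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $\gamma>0$ and an efficient conformant learner, run with $\varepsilon=\delta=1/4$. For all sufficiently large $t$ and all $d,h\ge t^\gamma$, there is a $(t,d,h,2)$-instance on which its expected load is at least*

$$t^{-\gamma}\min\{\,t,\ \ dh,\ \ d\sqrt t\,\}.$$

*The instance has no priorities and one action atom. Its two knowledge bases use the same atoms, and $\mathcal D$ is uniform over assignments to the sensors.*

### From questions to probes

Encode a Boolean circuit of fan-in at most two as a knowledge base. Inputs are sensors, and each gate is an atom with one rule for each row of its truth table. In particular, a constant has one rule, with an empty body. Order the atoms topologically. In our instances $\kappa_0$ and $\kappa$ are circuits that differ only in the values of some constants, so the machine knows the wiring.

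A context $x$ gives values to atoms as follows. An atom mentioned in $x$ takes the value stated there, and other sensors are undefined. Any other gate is evaluated if all its inputs are defined, and is undefined otherwise. Which atoms are defined depends only on the wiring and on $x$.

A *probe* is a context $x$ with a nonempty set $X$ of gates. Its answer gives the value and the rules of each gate in $X$. It *touches* the gates in $X$ and those mentioned in $x$. Its *cost* is the number of gates touched.

**Lemma 5.2** *On such instances, a question of load $\ell$ can be answered in polynomial time from the wiring and at most one probe, of cost at most $6\ell$, whose context assigns every sensor.*

**Proof:** Let $V$ be the set of literals that describe the values in $x$. Induction along the topological order gives $L(S)=V$ whenever $x\subseteq S\subseteq V$. At each defined gate not mentioned in $x$, exactly one rule has its body in $V$. The trace therefore accepts these gates in topological order, and $C=V$. Step numbers depend only on the wiring and $x$, and every literal outside $V$ is already outside $L(S_0)$.

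The set $L(C\cup\{\tau\})$ equals $V$ unless $\bar\tau\in V\setminus x$. In that case it results from leaving the atom of $\tau$ undefined and propagating this. Heights again depend only on the wiring and $x$.

So each answer other than dictation is determined by the values and rules of at most two atoms and of their inputs. Dictation is answered by probing all gates, at cost at most $|\kappa|$. Finally, setting the missing sensors to false leaves all defined values unchanged, so the probe may use this completed context. □

It suffices, then, to bound the cost for learners that use probes and see the action's value in natural contexts for free. We assume that all contexts assign every sensor.

### The hard instances

Let $n$ be a security parameter. Our assumption gives a pseudorandom generator $G$ from $n$ to $3n+1$ bits [Håstad et al., 1999]. It also gives a pseudorandom function family $F_K:\{0,1\}^n\to\{0,1\}$ with $n$-bit keys [Goldreich et al., 1986]. That is, polynomial-size circuits have negligible advantage in distinguishing $G(s)$ from a uniform string, or oracle access to $F_K$ from access to a random function, for uniform $s$ and $K$. Write

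$$G(s)=(\mathrm{next}(s),\mathrm{bit}(s),\mathrm{tag}(s))\in\{0,1\}^n\times\{0,1\}\times\{0,1\}^{2n}.$$

Let $m$ and $W=2^k\ge16$ be powers of two, bounded by a polynomial in $n$. Put $q=W/16$ and $J=qk+1$. A *lane* is a string $u\in\{0,1\}^k$. Let $u\circ b$ be the lane obtained by dropping the first bit of $u$ and appending $b$.

The sensors encode a *selector* $i\in\{1,\dots,m\}$ and a string $z\in\{0,1\}^n$. Each selector has an independent uniform *secret*, which consists of a key $K_i$, an $n$-bit state $s_{i,1}$, and a lane $u_{i,1}$. For $1\le j\le J$ define

$$(s_{i,j+1},\,b_{i,j},\,c_{i,j})=G(s_{i,j}),\qquad u_{i,j+1}=u_{i,j}\circ b_{i,j}.$$

A *packet* consists of a flag bit, an $n$-bit state, and a payload bit. The *null* packet is all zeros. The circuit consists of the following disjoint parts. Each part reads the sensors directly, and otherwise reads only the designated outputs of other parts.

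- **Stores.** For every $i$ and lane $u$, store $(i,u)$ holds constants that specify a flag, a state $s$, and a key $K$. It outputs $(1,s,F_K(z))$ if its flag is set and the selector is $i$. Otherwise it outputs null.
- **Mergers.** Merger $u$ outputs the bitwise disjunction of the outputs of the $m$ stores in lane $u$.
- **Tables.** For $1\le j\le J$, table $j$ holds the tags $c_{1,j},\dots,c_{m,j}$ as constants, and outputs the tag of the current selector.
- **Relays.** For $1\le j\le J$ and every $u$, relay $(j,u)$ has output ports $0$ and $1$. For $j<J$, port $b$ feeds relay $(j+1,u\circ b)$. Relay $(1,u)$ is fed by merger $u$. An incoming packet is *valid* if its flag is set and the tag of its state equals the output of table $j$. The relay takes its first valid packet $(1,s,p)$, if any, and sends $(1,\mathrm{next}(s),p)$ on port $\mathrm{bit}(s)$. Unused ports carry null.
- **Output.** The action atom is the disjunction of all payload bits that leave layer $J$.

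In $\kappa_0$ all stores hold zeros. In $\kappa$, store $(i,u_{i,1})$ holds $(1,s_{i,1},K_i)$ for each $i$, and the other stores hold zeros. The tables are the same in both.

*Module* $(0,u)$ comprises merger $u$ and the stores in lane $u$. For $j\ge1$, module $(j,u)$ is the relay. The *route* of $i$ consists of the modules $(j,u_{i,j})$ for $0\le j\le J$, where $u_{i,0}=u_{i,1}$. In a natural context $(i,z)$, a single non-null packet travels through $\kappa$, along the route of $i$. The action's value is $F_{K_i}(z)$.

Use balanced trees for disjunctions and table lookups. Since $J\le Wn$ for large $n$, there is a constant $a$, depending only on $G$ and $F$, such that

$$\text{size}\le(m+W)\,W n^a,\qquad \text{distance}\le m\,n^a,\qquad \text{depth}\le W n^a. \tag{1}$$

### Hiding one route

Fix a selector $i$, and drop it from the subscripts. The *blank circuit* is $\kappa$ with store $(i,u_1)$ reset to zeros. For a *frontier* $f\in\{1,\dots,J\}$, define the *hint*

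$$I_f=(c_1,\dots,c_f,\ u_f,\ b_f,\ s_{f+1}).$$

From $I_f$ one can compute all tags of $i$ and every $I_{f'}$ with $f'\ge f$. Given also the other secrets, one can build $\kappa_0$ and the blank circuit.

The *simulation at $f$* answers a probe from the blank circuit, with one exception. Suppose that the selector is $i$ and that tables $1,\dots,f$ output $c_1,\dots,c_f$ in the probe's context. Then the outputs of relay $(f,u_f)$ are replaced by $(1,s_{f+1},F_K(z))$ on port $b_f$ and null on the other port, before later gates are evaluated.

**Lemma 5.3** *The simulation at $f$ answers a probe correctly in each of the following cases.*

*(a) The selector is not $i$, and the probe does not touch store $(i,u_1)$.*

*(b) The selector is $i$, and the probe touches no route module in layers $0,\dots,f$. Moreover, when the blank circuit is evaluated in the probe's context, no relay in any layer $j\le f$ receives a state with tag $c_j$.*

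**Proof:** The two circuits differ only in store $(i,u_1)$. In case (a) that store is untouched and outputs null in both, so nothing outside it differs.

In case (b), compare the true evaluation with the blank one. The tables agree. Let $g$ be the first layer in $1,\dots,f$ whose table does not output $c_g$, and let $g=f+1$ if there is none.

We claim that in each layer $j<g$ the evaluations agree outside the route module. We also claim that the route module outputs only nulls in the blank evaluation, while in the true one it outputs $(1,s_{j+1},F_K(z))$ along the route and null elsewhere.

This holds in layer $0$, since module $(0,u_1)$ is untouched and its other stores are not selected. For $1\le j<g$, the relays off the route have equal inputs in the two evaluations, by induction. The route relay is untouched. In the blank evaluation none of its inputs is valid, by assumption. In the true evaluation exactly one input is different, and it is valid. This proves the claim.

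If $g\le f$, the route relay of layer $g$ rejects the true packet, just as it rejects the null packet that takes its place in the blank evaluation. Its outputs are then equal, and all later layers agree. The simulation makes no replacement in this case. If $g=f+1$, the replacement makes the outputs of layer $f$ equal to the true ones, so all later gates are evaluated correctly.

Either way, differences in values or rules are confined to route modules in layers $0,\dots,f$, which the probe does not touch. □

We *charge* each touch of a gate to the selector of the probe's context. If the gate lies in a store of a different selector, we charge it to that selector as well. A selector $i$ is *mastered* if the final hypothesis errs on at most a $3/8$ fraction of the contexts $(i,z)$.

**Lemma 5.4** *Consider a learner that runs in time polynomial in $n$. For each $i$, the probability that $i$ is mastered and is charged at most $q$ times is at most $1/16+o(1)$. The probability is over the secrets and the run, and the bound is uniform in $i$, $m$, and $W$.*

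**Proof:** The idea is to give away $k$ more layers of the route for each charge. Put $f_e=J-ek$ for $0\le e\le q$, so that $f_q=1$.

Define an *ideal run* of the learner on $\kappa_0$. Free queries are answered by evaluating the pseudorandom functions. A probe after which $i$ has $e\le q$ charges is answered by the simulation at $f_e$. The run stops if $i$ has more than $q$ charges. Number the charges to $i$ in order, and for $1\le e\le q$ define two events:

- $A_e$: the $e$-th charge occurs, and its gate lies in a route module of layer at most $f_e$.
- $B_e$: the $e$-th charge occurs, and in the blank evaluation of its probe some relay in a layer $j\le f_e$ receives a state with tag $c_j$.

Frontiers decrease as charges accumulate. So if none of these events occurs, Lemma 5.3 applies to every answered probe. The ideal run then coincides with the real one for as long as $i$ has at most $q$ charges.

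*The events are unlikely.* Fix $e$ and put $f=f_{e-1}$. All answers given before the probe that incurs the $e$-th charge use frontiers at least $f$. That probe and its blank evaluation can therefore be computed from $I_f$, the key $K$, the other secrets, and the learner's coins and samples. Thus $A_e$ and $B_e$ can be tested in polynomial time from the string

$$Y=(b_1,c_1,\dots,b_f,c_f,\ s_{f+1}),$$

together with $u_1$ and other data independent of $Y$.

The string $Y$ is indistinguishable from uniform. To see this, replace the outputs of the $f$ successive calls to $G$ by uniform strings, starting with the first. At each replacement the seed is uniform and appears nowhere else, so the change is negligible.

Suppose, then, that $Y$ is uniform. The lane $u_j$ occupies positions $j,\dots,j+k-1$ of the bit string $u_1b_1\cdots b_f$, and $I_f$ reveals only positions $f,\dots,f+k$. For $j\le f_e=f-k$ these ranges are disjoint, and the same holds for $u_0=u_1$. Each such lane is uniform and independent of the probe, so $A_e$ has probability at most $1/W$.

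Also, the function $\mathrm{tag}$ takes at most $2^n$ of the $2^{2n}$ possible values. Except with probability $J2^{-n}$, none of $c_1,\dots,c_f$ is the tag of any state, and then $B_e$ is impossible.

Returning to the actual distribution of $Y$ and summing over $e$, the probability that any of the events occurs is at most $q/W+o(1)=1/16+o(1)$.

*The ideal run does not master $i$.* That run uses $K$ only through evaluations of $F_K$. Consider a distinguisher that performs it with an oracle in place of $F_K$. If the run produces a hypothesis, the distinguisher compares it with the oracle on $n$ uniform contexts $(i,z)$, and accepts if it errs at most $7n/16$ times.

For a random oracle, the test points are distinct and new except with negligible probability. Acceptance then has probability $e^{-\Omega(n)}$, by Hoeffding's inequality. For the oracle $F_K$, a hypothesis that masters $i$ is accepted with probability $1-e^{-\Omega(n)}$. Hence the ideal run masters $i$ with negligible probability.

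Adding the two bounds proves the lemma. Uniformity follows from security against circuits, since the worst $i$, $m$, and $W$ for each $n$ can be built into the distinguishers. □

**Proof of Theorem 5.1:** We may assume $\gamma\le1/2$. Put $n=\lfloor t^{\gamma/(3a)}\rfloor$ and $R=n^a\le t^{\gamma/3}$. Let $W$, and then $m$, be the largest powers of two with

$$W\le\frac{\min\{h,\sqrt t\}}{2R},\qquad m\le\frac{\min\{d,\ t/W\}}{2R}.$$

For large $t$ we have $W\ge16$ and $m\ge1$. By (1), the construction gives a $(t,d,h,2)$-instance. Also

$$mW\ \ge\ \frac{\min\{dW,\ t\}}{4R}\ \ge\ \frac{\min\{t,\ dh,\ d\sqrt t\}}{16R^2}. \tag{2}$$

Convert the learner into one that uses probes, by Lemma 5.2. Its running time is polynomial in $t$, and hence in $n$. Let $Z$ count the selectors that are mastered with at most $q$ charges. Lemma 5.4 and Markov's inequality give

$$\Pr[Z\ge m/6]\ \le\ 3/8+o(1)\ \le\ 1/2 .$$

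If the hypothesis has error at most $1/4$, then at least $m/3$ selectors are mastered. If the total cost is at most $mq/12$, then there are at most $mq/6$ charges, so at most $m/6$ selectors have more than $q$. Together these two conditions imply $Z\ge m/6$.

The first condition holds with probability at least $3/4$. So with probability at least $1/4$ the cost exceeds $mq/12=mW/192$. The expected cost is at least $mW/768$, and the expected load is at least a sixth of this. Some fixed choice of the secrets attains this expectation. Since $R^2\le t^{2\gamma/3}$, inequality (2) gives the stated bound for large $t$. □

## 6 Further Consequences and Considerations

Take deep knowledge with rules of bounded length, and $d=t^\alpha$ errors for some $0<\alpha\le1$. Under the assumption of Theorem 5.1, the optimal exponent of the load is $\min\{1,\alpha+1/2\}$. Learning before coaching therefore gives a polynomial saving over programming, in the worst case, exactly when $\alpha<1/2$. A machine with unlimited time would need only $O(d\log t)$ corrections on the hard instances. The additional human effort is caused entirely by the machine's computational limits.

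The proof bounds the cost of probes, so it does not depend on our particular list of questions. A coach may have memory, know $\kappa_0$, and send arbitrary messages. If the coach computes efficiently, and reaches their own knowledge only through verdicts and probes, then coach and machine together form a learner to which the bound applies. A protocol may well use few pieces of advice, but on these instances the coach must consult many gates to produce them.

Some charge for assumptions is needed. If long hypothetical contexts were free, a machine could impose its own values on an initial segment of the gates, and find a faulty gate by binary search on the segment's length. We charge for an assumption each time it is used, in keeping with the memoryless feedback functions of Michael [2019]. The optimal load for a coach who retains assumptions across contexts remains open.

Finally, load is a combinatorial measure, and we do not claim that it predicts measured human effort. The upper bound needs a coach who answers correctly, uses the same names for shared concepts, and can report the order of their inferences. The lower bound uses contrived knowledge with coordinated errors, and errors produced by a particular learning algorithm may be easier to find. A guarantee substantially better than Theorem 4.3 must rest on such further structure, since size, depth, and the number of errors do not suffice.
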